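\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathrm{Ind}}

\begin{document}

\begin{frontmatter}

\title{System signatures for dependent lifetimes without ties: A short proof of the Marichal--Mathonet formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Marichal and Mathonet expressed the probability that a semicoherent system fails at the $k$th component failure as a difference of two weighted means of its structure function. We give a short proof of their formula for dependent lifetimes without ties, and hence for every absolutely continuous joint distribution. The proof takes the expectation of the jump of the system state at the $k$th failure. It uses no sum over failure orderings, no conditioning, and no path or cut sets. We then compare it with the earlier proofs.
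\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider a system built from a set $[n]=\{1,\ldots,n\}$ of components whose lifetimes $X_1,\ldots,X_n$ are nonnegative real random variables, possibly dependent. Its \emph{structure function} $\phi\colon 2^{[n]}\to\{0,1\}$ takes the value $1$ at $S$ if the system works when $S$ is the set of working components. The system is assumed to be \emph{semicoherent}: $\phi$ is nondecreasing, $\phi(\varnothing)=0$, and $\phi([n])=1$.

Write $T$ for the lifetime of the system and $X_{1:n}\leqslant\cdots\leqslant X_{n:n}$ for the successive component failure times. We are interested in the probabilities
$$
p_k=\Pr(T=X_{k:n}),\qquad k\in[n].
$$
For continuous i.i.d.\ lifetimes they form the \emph{signature} of Samaniego~\cite{Sam85}, and Boland~\cite{Bol01} showed that in this case
\begin{equation}\label{eq:boland}
p_k=\frac{1}{\binom{n}{n-k+1}}\sum_{|S|=n-k+1}\phi(S)-\frac{1}{\binom{n}{n-k}}\sum_{|S|=n-k}\phi(S).
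\end{equation}

The main theorem of Marichal and Mathonet~\cite{MM11} extends (\ref{eq:boland}) to all absolutely continuous joint distributions, with the uniform weights replaced by weights that depend on the distribution. It was later noted \cite{MMW11,MM13} that it suffices for the lifetimes to have \emph{no ties}, meaning that $\Pr(X_i=X_j)=0$ whenever $i\neq j$. The original proof conditions on each of the $n!$ failure orderings and then regroups them. The formula also follows from later work on subsignatures~\cite{Mar14} and joint signatures~\cite{MMNP17}, where the sample space is again split into smaller events whose probabilities must be recombined.

In this note we prove the formula, for lifetimes without ties, with no such splitting and recombination (Theorem~\ref{thm:main}). Its two sums are the expected states of the system just before and just after the $k$th failure, so that linearity of expectation is all that is needed. The theorem is not new, and the ingredients of the argument have close antecedents in \cite{MMW11,MM13}. Our contribution is the shorter derivation. Section~\ref{sec:links} identifies these antecedents and the steps that have been removed.

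Throughout, $\Ind(E)$ is the indicator of an event $E$, and
$$
A(t)=\{i\in[n]:X_i>t\}
$$
is the set of components that have not failed by time $t$. By the meaning of $\phi$, the state of the system at time $t$ is $\phi(A(t))$. The system lifetime is thus defined, outcome by outcome, by
\begin{equation}\label{eq:state}
\Ind(T>t)=\phi(A(t))\qquad\text{for all }t\in\R.
\end{equation}

\section{Explicit expression of the signature}

The weights introduced in \cite{MM11} are the values of the \emph{relative quality function}
$$
q(S)=\Pr\big(X_i<X_j\text{ for all }i\notin S\text{ and all }j\in S\big),\qquad S\subseteq[n].
$$
In particular $q(\varnothing)=q([n])=1$, the condition being empty in these two cases.

\begin{theorem}[Marichal and Mathonet]\label{thm:main}
For a semicoherent system whose component lifetimes have no ties, and for each $k\in[n]$,
\begin{equation}\label{eq:main}
p_k=\sum_{|S|=n-k+1}q(S)\,\phi(S)-\sum_{|S|=n-k}q(S)\,\phi(S).
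\end{equation}
\end{theorem}

\begin{proof}
Discard the null event on which a tie occurs, and let $B_m$ be the set of the $m$ longest-lived components ($0\leqslant m\leqslant n$). A set $S$ of size $m$ equals $B_m$ exactly when its members outlive all other components, so $\Pr(B_m=S)=q(S)$.

At time $t=X_{k:n}$ the set $A(t)$ drops from $B_{n-k+1}$ to $B_{n-k}$. Equating the downward jumps of the two sides of (\ref{eq:state}) at this time gives
\begin{equation}\label{eq:jump}
\Ind(T=X_{k:n})=\phi(B_{n-k+1})-\phi(B_{n-k}).
\end{equation}
Taking expectations yields (\ref{eq:main}).
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(a)] An absolutely continuous joint distribution has no ties, since the hyperplanes $x_i=x_j$ have Lebesgue measure zero. Theorem~\ref{thm:main} therefore contains the full statement of \cite{MM11}.

\item[(b)] The proof in \cite{MM11} works with the representation $T=\max_P\min_{i\in P}X_i$, where $P$ ranges over the minimal sets with $\phi(P)=1$. This is the same random variable as in (\ref{eq:state}). Indeed, the maximum exceeds $t$ if and only if $A(t)$ contains such a set $P$, and by monotonicity this means that $\phi(A(t))=1$.

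\item[(c)] For exchangeable lifetimes without ties, $B_m$ is uniformly distributed over the sets of size $m$, and (\ref{eq:main}) becomes (\ref{eq:boland}). For absolutely continuous exchangeable lifetimes this conclusion appears in \cite[Lemma~1]{NR07}.

\item[(d)] The absence of ties is necessary if (\ref{eq:main}) is to hold for all $k$ and all semicoherent $\phi$. Given $2\leqslant k\leqslant n$, take $\phi(S)=\Ind(|S|\geqslant n-k+2)$. Then $T=X_{k-1:n}$ and both sums in (\ref{eq:main}) vanish, so the formula forces $\Pr(X_{k-1:n}=X_{k:n})=0$.
\end{enumerate}
\end{remark}

\section{Links with earlier proofs}\label{sec:links}

We know of three earlier derivations of (\ref{eq:main}), all of them elementary.

The original one \cite{MM11} first expands $q(S)$ as a sum over permutations. It then uses minimal path sets to evaluate the conditional probability of $T\geqslant X_{k:n}$ given each failure ordering, applies the law of total probability, and regroups the $n!$ terms so as to recover $q$. The theorem follows by subtracting two tail probabilities.

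Marichal, Mathonet, Navarro, and Paroissin \cite[Theorem~2.7]{MMNP17} compute joint tail probabilities for two systems. Specialized to one system, their argument is the shortest earlier proof known to us. It avoids path sets, but retains the expansion of $q$, the partition into $n!$ orderings, the regrouping, and the passage from tail probabilities to $p_k$.

Marichal \cite[Theorem~1 and Corollary~6]{Mar14} partitions the sample space according to the component $j$ that fails $k$th and the set $S$ of components that outlive it. This brings in the auxiliary weights $q_j(S)=\Pr(A(X_j)=S)$ and a double sum. To reach (\ref{eq:main}), the double sum is split and reindexed, and the weights $q_j$ are summed back to $q$ in two different ways.

None of these expansions or regroupings occurs in the proof of Theorem~\ref{thm:main}. Each term on the right of (\ref{eq:jump}) depends on a single random set, whose distribution is given by $q$ by definition. The two terms can be averaged separately, so neither the distribution of the failure ordering nor the joint distribution of the two sets is ever needed.

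The reading of $q(S)$ as the probability that $S$ consists of the $|S|$ longest-lived components is stated by Marichal, Mathonet, and Waldhauser~\cite{MMW11}. Averaging (\ref{eq:state}) at a \emph{fixed} time is how these authors \cite[Proposition~1]{MMW11} prove Dukhovny's formula~\cite{Duk07} for $\Pr(T>t)$. The closest antecedent of (\ref{eq:jump}) is \cite[Eq.~(14)]{MM13}, where the same difference of two values of $\phi$ appears as a conditional probability given the failure ordering, and is then summed over permutations to compute the Barlow--Proschan index. Averaging such marginal contributions along a random ordering is a classical idea of cooperative game theory \cite{Sha53,Web88}.

\begin{remark}
The sum over permutations can be removed from the argument of \cite{MM13} in the same way. In the absence of ties, the jump of (\ref{eq:state}) at $t=X_j$ gives, almost surely,
$$
\Ind(T=X_j)=\phi\big(A(X_j)\cup\{j\}\big)-\phi\big(A(X_j)\big).
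$$
Taking expectations, we recover \cite[Theorem~3]{MM13}:
$$
\Pr(T=X_j)=\sum_{S\subseteq[n]\setminus\{j\}}q_j(S)\,\big(\phi(S\cup\{j\})-\phi(S)\big).
$$
\end{remark}

\end{document}
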